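# Global Convergence of Gradient Descent for Deep Nonlinear Networks with Zero-Asymmetric Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Wang and Ma [27] proved that a deep linear network fits every target if its hidden layers start at the identity and its output layer starts at zero. We show that this zero-asymmetric (ZAS) initialization also gives global convergence for nonlinear networks whose activations have a dot-product kernel. Examples are deep polynomial networks and infinitely wide softmax networks.

At any depth, the Gram matrix of every hidden layer stays above its initial value along gradient flow, however far the features move. The training loss therefore converges linearly for arbitrary labels whenever the initial Gram matrix is nonsingular. For softmax networks, the population loss converges to the Bayes risk for every distribution with bounded inputs. For polynomial activations we prove discrete and stochastic versions, and we extend the result to finite bilinear networks with Gaussian weights. Training is not lazy: with a rescaled first layer, it learns from $\tilde O(d)$ samples a class of degree-$k$ targets for which kernel methods need $\Omega(d^k)$.

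## 1 Introduction

Most convergence proofs for deep nonlinear networks show that the features hardly change during training. The feature kernel is then nondegenerate because it is close to its initial value. Once the features are learned this argument fails, and the main difficulty is to exclude their collapse.

Wu, Wang and Ma [27] found a different mechanism for linear networks. Under the ZAS initialization, the conserved quantities of gradient flow force the product of the hidden layers to be expansive. This yields linear convergence for every target, even when the weights travel far. They proposed a nonlinear variant, tested it numerically, and left the nonlinear theory open. The obstacle is that the matrix-valued invariants come from an arbitrary change of basis between two layers, which a nonlinear activation does not commute with.

We observe that commuting is not necessary. If the activation has a dot-product kernel, a change of basis before it induces a change of basis after it, and the infinitesimal correspondence preserves positive semidefiniteness. The inequality $W_L^\top W_L\succeq0$ then propagates from the output layer through every nonlinearity.

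**Our contributions.** All weight matrices are trained jointly, without regularization or injected noise.

- We prove that under gradient flow from ZAS, every hidden layer is expansive and every feature kernel dominates its initial value (Theorem 4.1). This gives a linear rate that does not depend on the labels, and an oracle inequality for all smooth convex losses.
- We prove the corresponding results for gradient descent and minibatch SGD with polynomial activations (Theorems 4.6 and 4.7). At fixed depth the bounds are polynomial and independent of the dimensions.
- We show that the features change without bound as the labels grow, and that training beats every kernel method on single-index targets (Section 5).
- We extend the linear rate to finite networks of bilinear units with trained Gaussian weights (Theorem 6.1).

### 1.1 Related work

**Linear networks.** The invariants of linear networks appear in [4, 12]. Shamir [24] showed that standard initializations can require time exponential in the depth, and [27] removed this obstruction with ZAS. Our argument follows the plan of [27]: exact invariants, a gradient bound for the last layer, and approximate invariants in discrete time. Other initializations and imbalances are treated in [2, 21, 28]. Balancedness laws for multilinear tensor networks appear in [15, 23], where they are used to study landscapes and implicit bias.

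**Nonlinear networks.** The convergence theorems of [13, 14] hold in the lazy regime [10]. Outside it, the closest results are the following.

- Mean-field results such as [9, 22] assume that the dynamics converges and give no rate.
- A linear rate with feature learning is proved in [7], for multilayer models in which only the second-to-last layer is trained.
- For deep networks under $\mu$P, [8] proves that the features are linearly independent at each finite time. It gives no lower bound uniform in time, and so no proof of convergence.
- The result of [5] needs a small initial loss, and [26] proves convergence to a neighborhood of a stationary point.

These works allow activations that we do not. However, we know of no earlier proof that a deep nonlinear network, with all layers trained and no frozen path to the output, keeps its kernels above their initial values.

Networks that alternate learned linear maps with kernel feature maps go back to [20], and serve as a model of trained networks in [17]. Gradient inequalities that weaken with the distance travelled are used in [16]. Shallow networks are known to beat kernels on low-dimensional targets [1, 6], and Section 5.2 borrows from [1] the idea of a dimension-free reference dynamics.

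## 2 Preliminaries

Let $L\ge2$, let $\mathcal H_1=\mathbb R^d$, and let $\mathcal H_2,\dots,\mathcal H_L$ be real separable Hilbert spaces. The network is

$$h_1=x,\qquad z_l=W_lh_l,\qquad h_{l+1}=\phi_l(z_l)\quad(l<L),\qquad f(x)=z_L\in\mathbb R^{d'},\tag{2.1}$$

where $W_l:\mathcal H_l\to\mathcal H_l$ for $l<L$ and $W_L:\mathcal H_L\to\mathbb R^{d'}$.

**Definition.** A map $\phi:\mathcal H\to\mathcal H'$ is a *dot-product activation* if
$$\langle\phi(z),\phi(z')\rangle=\kappa(\langle z,z'\rangle),$$
where $\kappa(s)=\sum_jc_js^j$ is entire and all $c_j\ge0$. It is *polynomial* if $\kappa$ is a polynomial.

Every $\phi_l$ is assumed to be a dot-product activation, with kernel $\kappa_l$. The main examples are:

- The identity, with $\kappa(s)=s$, which gives linear networks.
- The product layers $z\otimes z$ and $(z,z\otimes z)$, with kernels $s^2$ and $s+s^2$. All widths are then finite.
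- The infinitely wide softmax layer $\phi(z)=e^{\langle v,z\rangle}/\mathbb E_ve^{\langle v,z\rangle}$, viewed as an $L^2$ function of a standard Gaussian weight $v$ (an isonormal process in infinite dimension). Its kernel is $e^s$, as in [11].

The objective is
$$\mathcal R=\mathbb E\,\ell(f(x),y)$$
for an arbitrary empirical or population distribution with $\|x\|\le1$. The loss $\ell(\cdot,y)$ is nonnegative and convex, has a 1-Lipschitz gradient, and satisfies $\ell(0,y)\le Y^2/2$ for some $Y\ge1$. Hence $\|\nabla\ell(f,y)\|\le Y+\|f\|$. Cross-entropy is allowed, and so is the least-squares objective

$$\mathcal R=\frac1{2n}\sum_{i=1}^n\|f(x_i)-y_i\|^2.\tag{2.2}$$

Backpropagation gives

$$\nabla_l\mathcal R=\mathbb E[p_lh_l^\top],\qquad p_L=\nabla\ell(f(x),y),\qquad p_l=\phi_l'(z_l)^\top W_{l+1}^\top p_{l+1}.\tag{2.3}$$

The next lemma contains the structure that we use.

**Lemma 2.1.** *A dot-product activation has the form $\phi(z)=J(\sqrt{c_j}\,z^{\otimes j})_j$, where $J$ is a linear isometry from $\mathcal F=\bigoplus_{j:c_j>0}\mathrm{Sym}^j\mathcal H$ into $\mathcal H'$. Let $\Pi_k$ be the orthogonal projection onto the image under $J$ of the degrees $j\le k$. For every bounded symmetric $A$ there is a bounded symmetric $\Lambda^{(k)}(A)$ such that*

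$$\Lambda^{(k)}(A)\phi(z)=\Pi_k\,\phi'(z)Az,\tag{2.4}$$

*and $0\preceq\Lambda^{(k)}(A)\preceq kI$ whenever $0\preceq A\preceq I$.*

*Proof.* The vectors $\bar\phi(z)=(\sqrt{c_j}z^{\otimes j})_j$ span a dense subspace of $\mathcal F$. Indeed, if $(T_j)$ is orthogonal to $\bar\phi(sz)$ for all real $s$ and all $z$, then $\langle T_j,z^{\otimes j}\rangle=0$ for all $z$, so $T_j=0$. Since $\bar\phi$ and $\phi$ have the same inner products, $\bar\phi(z)\mapsto\phi(z)$ extends to an isometry $J$.

Let $A_j=\sum_{i=1}^jI^{\otimes(i-1)}\otimes A\otimes I^{\otimes(j-i)}$ for $j\le k$, and let $A_j=0$ for $j>k$. Put $\Lambda^{(k)}(A)=J(\bigoplus_jA_j)J^\top$. Identity (2.4) is the product rule. If $0\preceq A\preceq I$, each summand of $A_j$ lies between $0$ and $I$. ∎

If $\kappa$ has degree at most $q$, we write $\Lambda=\Lambda^{(q)}$, and the projection in (2.4) can be dropped.

**Notations.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The parameter is $\theta=(W_1-I,\dots,W_{L-1}-I,W_L)$, with the Frobenius norm $\|\theta\|$. We set
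$$\Delta_l=W_l^\top W_l-I\quad(l<L),\qquad\Delta_L=W_L^\top W_L.$$
For a finite set of inputs, $K_l$ is the Gram matrix of the vectors $h_l(x_i)$. A superscript $0$ denotes the value at $\theta=0$, so that
$$(K_L^0)_{ij}=\kappa_{L-1}\circ\cdots\circ\kappa_1(\langle x_i,x_j\rangle).$$
For (2.2) we put $\lambda=\lambda_{\min}(K_L^0)/n$.

For a predictor $g$, $\mathcal R[g]$ is its loss. Its norm $\|g\|$ is the least $\|V\|_F$ with $g=Vh_L^0$, which is the RKHS norm for the initial kernel.

The condition $\lambda>0$ is mild. For example, take $\kappa_l(s)=s^2$ and unit inputs with $|\langle x_i,x_j\rangle|\le1-\gamma$ for $i\ne j$. Gershgorin's theorem gives $\lambda\ge1/(2n)$ as soon as $2^{L-1}\ge\gamma^{-1}\log(2n)$.

## 3 Zero-asymmetric initialization

**Definition** ([27])**.** The *ZAS initialization* is
$$W_l(0)=I\quad(l<L),\qquad W_L(0)=0,$$
that is, $\theta(0)=0$.

Orthogonal hidden layers are covered as well, because composing $\phi_l$ with an orthogonal map does not change its kernel.

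**Understanding the role of initialization.** Take width one, $\phi_l(z)=z^2$, and the single example $(x,y)=(1,-1)$. Then
$$\mathcal R=\tfrac12\big(w_Lw_{L-1}^2w_{L-2}^4\cdots w_1^{2^{L-1}}+1\big)^2,$$
and gradient flow conserves each $w_l^2-2w_{l+1}^2$.

If $w_l=\sqrt2\,w_{l+1}>0$ for all $l<L$ at the start, the flow tends to the origin. All features vanish and the loss tends to $1/2$. So the architecture alone does not guarantee convergence.

From ZAS, the same conservation laws give $w_l^2=1+2^{L-l}w_L^2$. No hidden weight falls below one in magnitude, and $|\partial\mathcal R/\partial w_L|^2\ge2\mathcal R$ at all times. We now prove the operator version of this fact.

## 4 Main results

### 4.1 Continuous-time gradient descent

Consider $\dot\theta=-\nabla\mathcal R$. By Lemma 2.1, all derivatives of $\phi_l$ are bounded on bounded sets, so $\nabla\mathcal R$ is bounded and Lipschitz on bounded sets. Since $\|\theta(t)-\theta(0)\|\le\sqrt{t\mathcal R(0)}$, the flow exists for all time. By (2.3) the gradient is continuous in the trace norm, so the traces below are well defined.

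**Theorem 4.1 (Continuous-time gradient descent).** *Gradient flow from ZAS has the following properties, for every depth and every $t\ge0$.*

*(a) $W_l(t)^\top W_l(t)\succeq I$ for all $l<L$. On every finite set of inputs, whether or not they are training points,*
$$K_l(t)\succeq K_l^0,\qquad l=1,\dots,L.$$

*(b) For the least-squares objective with arbitrary labels,*
$$\mathcal R(t)\le e^{-2\lambda t}\,\mathcal R(0).$$
*If $\lambda>0$, the weights converge to a global minimizer.*

*(c) For the general objective, every $g$ of finite norm and $t>0$,*
$$\mathcal R(t)\le\mathcal R[g]+\left(\frac{\mathcal R(0)^2\|g\|^2}{3t}\right)^{1/3}.$$

With identity activations and $x_i=e_i$, part (b) is Theorem 4.1 of [27], up to the normalization of the loss.

**Corollary 4.2.** *With softmax activations, $\mathcal R(t)$ converges to the infimum of $\mathcal R[g]$ over all measurable $g$.*

The proofs rest on a family of invariants.

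**Definition.** For $l<L$ and bounded symmetric $A$ on $\mathcal H_l$, let
$$D_l(A)=\operatorname{tr}\big[A(W_lW_l^\top-I)\big]-\lim_{k\to\infty}\operatorname{tr}\big[\Lambda_l^{(k)}(A)\Delta_{l+1}\big].$$

**Lemma 4.3.** *Along gradient flow from ZAS, the limit exists and $D_l(A)=0$. For polynomial activations in finite dimensions, $D_l(A)$ is constant from any starting point.*

*Proof.* By (2.3) and (2.4),

$$\begin{aligned}\langle\nabla_l\mathcal R,AW_l\rangle&=\mathbb E\big\langle W_{l+1}^\top p_{l+1},\ \phi_l'(z_l)Az_l\big\rangle,\\ \big\langle\nabla_{l+1}\mathcal R,W_{l+1}\Lambda_l^{(k)}(A)\big\rangle&=\mathbb E\big\langle W_{l+1}^\top p_{l+1},\ \Pi_k\phi_l'(z_l)Az_l\big\rangle.\end{aligned}\tag{4.1}$$

The time derivatives of the two traces in $D_l(A)$ are $-2$ times these two quantities. For a polynomial activation and $k\ge q$ they are equal.

In general, both traces vanish at ZAS. Integrate in time and let $k\to\infty$. The vector $\phi_l'(z_l)Az_l$ lies in the range of $J_l$, where $\Pi_k$ converges strongly to the identity. Dominated convergence gives $D_l(A)=0$. ∎

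**Lemma 4.4.** *If $W_l^\top W_l\succeq I$ for all $l<L$, then $K_l\succeq K_l^0$ for all $l$. If all kernels have degree at most $q$ and $W_l^\top W_l\succeq aI$ for all $l<L$, with $0<a\le1$, then $K_L\succeq a^NK_L^0$, where $N=Lq^L$.*

*Proof.* For matrices $P\succeq Q\succeq0$, the Schur product theorem gives
$$P^{\odot j}-Q^{\odot j}=\sum_{i=0}^{j-1}P^{\odot i}\odot(P-Q)\odot Q^{\odot(j-1-i)}\succeq0.$$
So the entrywise map $P\mapsto\kappa_l[P]$ is monotone on positive semidefinite matrices.

Let $Z_l$ be the Gram matrix of the $z_l(x_i)$. Then $Z_l\succeq aK_l$ and $K_{l+1}=\kappa_l[Z_l]$. For $a=1$, the first claim follows by induction. For the second, use also $\kappa_l[bQ]\succeq b^q\kappa_l[Q]$ for $0<b\le1$. The resulting exponent of $a$ is $q+\dots+q^{L-1}\le N$. ∎

**Lemma 4.5.** *Suppose $K_L\succeq cK_L^0$ on every finite set of inputs, where $c>0$. Then*

$$\mathcal R-\mathcal R[g]\le\|\nabla_L\mathcal R\|_F\big(\|W_L\|_F+c^{-1/2}\|g\|\big).\tag{4.2}$$

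*For the least-squares objective,*

$$\|\nabla_L\mathcal R\|_F^2\ge2c\lambda\mathcal R.\tag{4.3}$$

*Proof.* The hypothesis says that $h_L(x)\mapsto h_L^0(x)$ extends to a linear operator $C$ with $\|C\|_2\le c^{-1/2}$. If $g=Vh_L^0$, the output layer $VC$ represents $g$ on the current features. Since $\mathcal R$ is convex in $W_L$,
$$\mathcal R-\mathcal R[g]\le\langle\nabla_L\mathcal R,W_L-VC\rangle,$$
which gives (4.2).

For (4.3), let $r$ be the $d'\times n$ matrix of residuals. Then $\|\nabla_L\mathcal R\|_F^2=n^{-2}\operatorname{tr}(rK_Lr^\top)\ge c\lambda\|r\|_F^2/n$. ∎

*Proof of Theorem 4.1.* (a) We prove $\Delta_l\succeq0$ by downward induction. It holds for $l=L$, since $\Delta_L=W_L^\top W_L$. Suppose it holds for $l+1$. For a unit vector $v$, Lemma 4.3 gives
$$v^\top(W_lW_l^\top-I)v=\lim_k\operatorname{tr}\big[\Lambda_l^{(k)}(vv^\top)\Delta_{l+1}\big]\ge0,$$
because both factors in the trace are positive semidefinite.

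Thus $\|W_l^\top v\|\ge\|v\|$ for all $v$. Now $W_l^\top$ is the identity plus a compact operator, so it is invertible by the Fredholm alternative. Its inverse has norm at most one, and hence so does $W_l^{-1}$. This is $\Delta_l\succeq0$. Lemma 4.4 completes (a).

(b) By (4.3), $\dot{\mathcal R}=-\|\nabla\mathcal R\|^2\le-2\lambda\mathcal R$. The same bound gives $\frac d{dt}\sqrt{\mathcal R}\le-\sqrt{\lambda/2}\,\|\dot\theta\|$ while $\mathcal R>0$. For $\lambda>0$ the path has finite length and therefore converges.

(c) The case $g=0$ is trivial. Otherwise put $\mathcal E=\mathcal R-\mathcal R[g]$ and $s(t)=\|g\|+\int_0^t\|\dot\theta\|$. By (4.2), $\mathcal E\le s\|\nabla\mathcal R\|$. Hence
$$\frac d{dt}(s\mathcal E)=\|\nabla\mathcal R\|\big(\mathcal E-s\|\nabla\mathcal R\|\big)\le0.$$
As long as $\mathcal E>0$, it follows that

$$s\mathcal E\le\|g\|\mathcal R(0),\qquad\dot{\mathcal E}\le-\frac{\mathcal E^2}{s^2}\le-\frac{\mathcal E^4}{\|g\|^2\mathcal R(0)^2}.\tag{4.4}$$

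Integrating the last inequality proves (c). ∎

*Proof of Corollary 4.2.* An iterated exponential has all Taylor coefficients positive. By Lemma 2.1 applied to $h_L^0$, every polynomial map has finite norm. Polynomials are dense in $L^2$ of the compactly supported input law, and $\mathcal R[\cdot]$ is continuous on $L^2$. Finally, for measurable $g$ of finite loss, $\mathcal R[g\mathbf 1_{\|g\|\le M}]\to\mathcal R[g]$ as $M\to\infty$, by dominated convergence. Now apply (c). ∎

**Remark.** The initial scales and the layerwise learning rates are immaterial. Suppose that $W_l(0)=\sigma_lI$ for $l<L$ and that layer $l$ has rate $\gamma_l>0$. Replace $I$ by $\sigma_l^2I$ in the terms belonging to layer $l$, and divide the two traces in $D_l(A)$ by $\gamma_l$ and $\gamma_{l+1}$. The same proof gives $K_l(t)\succeq K_l(0)$. In particular, the hidden layers may learn arbitrarily faster than the output layer.

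### 4.2 Discrete-time gradient descent

From now on the spaces are finite-dimensional and all kernels have degree at most $q$, with $q\ge1$. We write $\operatorname{poly}(\cdot)$ for a polynomial that depends only on $L$ and the $\kappa_l$, and not on any dimension. The iteration is
$$\theta(t+1)=\theta(t)-\eta G(t),\qquad\theta(0)=0.$$

**Theorem 4.6 (Discrete gradient descent).** *Consider the least-squares objective with $\lambda>0$, and let $G=\nabla\mathcal R$. If $\eta\le1/\operatorname{poly}(Y,1/\lambda)$, then*
$$\mathcal R(t)\le\Big(1-\frac{\eta\lambda}2\Big)^t\mathcal R(0),\qquad t=0,1,2,\dots$$

Thus $\operatorname{poly}(Y,1/\lambda)\log(1/\varepsilon)$ iterations reduce the loss by a factor $\varepsilon$.

**Theorem 4.7 (Stochastic gradient descent).** *Let $G(t)$ be the average gradient over $b$ fresh independent samples. For $B\ge1$ and $\varepsilon,\delta\in(0,1)$, there are $\eta,b,T$ with $1/\eta,\,b,\,T\le\operatorname{poly}(B,Y,1/\varepsilon,1/\delta)$ such that, with probability at least $1-\delta$,*
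$$\min_{t\le T}\mathcal R(t)\le\inf_{\|g\|\le B}\mathcal R[g]+\varepsilon.$$

#### 4.2.1 Overview of the proof

In discrete time the $D_l(A)$ drift. We need only a one-sided bound on the drift:

$$D_l(A)\ge-\frac1{2N^2}\qquad\text{for all }l<L\text{ and all }0\preceq A\preceq I.\tag{4.5}$$

**Lemma 4.8.** *Condition (4.5) implies $K_L\succeq\frac12K_L^0$ on every finite set of inputs.*

**Lemma 4.9.** *If $G$ is the gradient of the average loss on any batch, one step decreases $D_l(A)$ by at most $q\eta^2\|G\|^2$, for all $0\preceq A\preceq I$.*

As long as the loss descends, $\sum_t\eta^2\|G(t)\|^2\le\eta Y^2$. A small step size therefore maintains (4.5), and Lemma 4.5 bounds the gradient from below. That bound limits the length of the path, which keeps the iterates in a ball where the descent continues. Appendix A carries out this induction.

## 5 Feature learning

### 5.1 Movement of the hidden features

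The rate in Theorem 4.1(b) does not depend on the labels, while the change in the features does.

**Proposition 5.1.** *Suppose $\kappa_l(0)=0$ for all $l$. Along gradient flow from ZAS,*

$$\operatorname{tr}\Delta_1\ge\operatorname{tr}\Delta_2\ge\dots\ge\operatorname{tr}\Delta_L.\tag{5.1}$$

*For the least-squares objective on fixed inputs with $\lambda>0$, the trained network satisfies $\max_i\|z_l(x_i)\|\to\infty$ at every layer as $\max_i\|y_i\|\to\infty$.*

*Proof.* All degrees are at least one, so $\Lambda_l(I)\succeq J_lJ_l^\top$. If $v$ is orthogonal to the range of $J_l$, then $\dot W_{l+1}v=0$, and hence $v^\top\Delta_{l+1}v=0$. Since $\Delta_{l+1}\succeq0$, Lemma 4.3 gives
$$\operatorname{tr}\Delta_l=\operatorname{tr}[\Lambda_l(I)\Delta_{l+1}]\ge\operatorname{tr}\Delta_{l+1}.$$

It follows that $\|W_l\|_2^2\le1+\operatorname{tr}\Delta_1$ for all $l$. The trained network interpolates, so unbounded labels force $\operatorname{tr}\Delta_1\to\infty$.

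As above, $\Delta_1\succeq0$ vanishes on the orthogonal complement of the inputs. Therefore $\sum_ix_i^\top\Delta_1x_i\to\infty$, which is the claim for $l=1$. The other hidden layers follow from $\|z_{l+1}\|^2\ge\kappa_l(\|z_l\|^2)$. ∎

### 5.2 Comparison with kernel methods

Let $x\sim\mathcal N(0,I_d)$ and $y=\psi(\langle u,x\rangle)$, where $u$ is an unknown unit vector. Here $\psi$ is a fixed polynomial of degree $k\le2^{L-1}$ with
$$\psi(0)=0,\qquad\mu:=\mathbb E_{\xi\sim\mathcal N(0,1)}[\xi\psi(\xi)]>0.$$
We use the squared loss and $\phi_l(z)=(z,z\otimes z)$. The initialization is ZAS with the first layer rescaled to $W_1(0)=d^{-2}I$.

**Theorem 5.2.** *Fix $L$, $\psi$ and $\varepsilon>0$. Train all layers by minibatch SGD with $\eta=(\log d)^{-2}$ and $b=\lceil d\log^8d\rceil$. There is $T=O(\log^3d)$, independent of $u$, such that $\mathcal R(T)\le\varepsilon$ with probability $1-o(1)$ as $d\to\infty$.*

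The total number of samples is $O(d\log^{11}d)$. The proof, in Appendix B, reduces the dynamics to a deep nonlinear network with one-dimensional input. The invariants give the global convergence of that network.

**Remark.** Kernel methods need $\Omega(d^k)$ samples to reach a small constant loss here, by the standard dimension argument (cf. [18]). Their output lies in an $n$-dimensional subspace of $L^2$ that does not depend on $u$. Project this subspace and the target onto the harmonic homogeneous polynomials of degree $k$. These form an irreducible representation of $O(d)$ of dimension $\Theta(d^k)$, in which the projected target has norm $\Theta(1)$. For uniformly random $u$, Schur's lemma shows that the subspace captures on average a fraction $O(n/d^k)$ of its squared norm.

## 6 An extension to bilinear networks with random weights

So far the activations were exact and fixed. We now replace them by finite layers of bilinear units, the gated linear units with linear gate [25]:

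$$\tilde h_1=x,\qquad\tilde z_l=W_l\tilde h_l,\qquad\tilde h_{l+1}=\frac{(U_l\tilde z_l)\odot(V_l\tilde z_l)}{\sqrt{m_{l+1}}},\qquad f(x)=\tilde z_L.\tag{6.1}$$

Here $m_1=d$ and $U_l,V_l\in\mathbb R^{m_{l+1}\times m_l}$. The $W_l$ start from ZAS. The entries of $U_l,V_l$ start as independent standard Gaussians, so each layer begins as a random feature map for the kernel $s^2$ [19]. Gradient descent updates all of $W_l,U_l,V_l$ with the same step size.

**Theorem 6.1.** *Consider the least-squares objective with arbitrary labels, and suppose*
$$\lambda=\frac1n\lambda_{\min}\Big(\big(\langle x_i,x_j\rangle^{2^{L-1}}\big)_{ij}\Big)>0.$$
*There is $M=\operatorname{poly}(Y,1/\lambda)$ such that, if $\delta\in(0,1)$, $m_{l+1}\ge Mm_l^4/\delta$ for all $l<L$, and $\eta\le1/M$, then with probability at least $1-\delta$,*
$$\mathcal R(t)\le\Big(1-\frac{\eta\lambda}4\Big)^t\mathcal R(0)\qquad\text{for all }t.$$

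The proof is in Appendix C. Width is used only to make each layer close to a dot-product activation. It does not make training lazy, since the wide limit is the network (2.1) with $\kappa_l(s)=s^2$, whose features move as in Proposition 5.1.

## 7 Conclusion

For dot-product activations, the ZAS initialization prevents feature collapse at every depth. Training keeps the worst-case linear rate of the initial kernel and remains free to learn new features.

Two limitations remain. ReLU and tanh layers with Gaussian weights do not have dot-product kernels, so our results do not settle the convergence of the particular mZAS residual network proposed in [27]. Also, our widths and the degrees of our discrete-time bounds grow rapidly with the depth. We do not know whether the polynomial depth dependence of the linear case can be recovered.

## References

[1] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. COLT, 2022.

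[2] S. M. A. Al Mamun, Z. R. Prapti, M. R. Ameen. What layer imbalances guarantee in deep linear networks. arXiv:2612.47420.

[3] R. A. Horn, C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[4] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.

[5] R. Barboni, G. Peyré, F.-X. Vialard. On global convergence of ResNets: from finite to infinite width using linear parameterization. NeurIPS, 2022.

[6] A. Bietti, J. Bruna, C. Sanford, M. J. Song. Learning single-index models with shallow neural networks. NeurIPS, 2022.

[7] Z. Chen, E. Vanden-Eijnden, J. Bruna. On feature learning in neural networks with global convergence guarantees. ICLR, 2022.

[8] Z. Chen, G. Yang, Q. Zhao, Q. Gu. Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. ICML, 2025.

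[9] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

[10] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[11] K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.

[12] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.

[13] S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.

[14] W. E, C. Ma, Q. Wang, L. Wu. Analysis of the gradient descent algorithm for a deep neural network model with skip-connections. arXiv:1904.05263.

[15] Z. Furman, S. Wäldchen, Y. Bei, L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057.

[16] P. Gassiat, F. Suciu. A gradient flow on control space with rough initial condition. arXiv:2407.11817.

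[17] F. Guth, B. Ménard, G. Rochette, S. Mallat. A rainbow in deep network black boxes. JMLR, 2024.

[18] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.

[19] P. Kar, H. Karnick. Random feature maps for dot product kernels. AISTATS, 2012.

[20] J. Mairal. End-to-end kernel learning with supervised convolutional kernel networks. NeurIPS, 2016.

[21] H. Min, R. Vidal, E. Mallada. On the convergence of gradient flow on multi-layer linear models. ICML, 2023.

[22] P.-M. Nguyen, H. T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. *Mathematical Statistics and Learning*, 2023.

[23] N. Razin, A. Maman, N. Cohen. Implicit regularization in hierarchical tensor factorization and deep convolutional neural networks. ICML, 2022.

[24] O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.

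[25] N. Shazeer. GLU variants improve Transformer. arXiv:2002.05202.

[26] Y. Wang. Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364.

[27] L. Wu, Q. Wang, C. Ma. Global convergence of gradient descent for deep linear residual networks. NeurIPS, 2019.

[28] D. Zou, P. M. Long, Q. Gu. On the global convergence of training deep linear ResNets. ICLR, 2020.

## Appendix A. Proofs for discrete-time gradient descent

### A.1 Approximate invariants

*Proof of Lemma 4.8.* Let $\nu_l$ be the trace of the negative part of $\Delta_l$, so that $\nu_L=0$. For $l<L$ the matrix $W_l$ is square, so $W_lW_l^\top-I$ and $\Delta_l$ have the same spectrum [3].

Let $A$ be the orthogonal projection onto the negative eigenspaces of $W_lW_l^\top-I$. Since $0\preceq\Lambda_l(A)\preceq qI$,
$$-\nu_l=D_l(A)+\operatorname{tr}[\Lambda_l(A)\Delta_{l+1}]\ge-\frac1{2N^2}-q\nu_{l+1}.$$
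Iterating gives $\nu_l\le1/(2N)$. Apply Lemma 4.4 with $a=1-1/(2N)$, for which $a^N\ge1/2$. ∎

### A.2 One-step analysis

*Proof of Lemma 4.9.* For any update $W_l^+=W_l-\eta G_l$,

$$\begin{aligned}D_l^+(A)-D_l(A)={}&-2\eta\big[\langle G_l,AW_l\rangle-\langle G_{l+1},W_{l+1}\Lambda_l(A)\rangle\big]\\&+\eta^2\big[\operatorname{tr}(AG_lG_l^\top)-\operatorname{tr}(\Lambda_l(A)G_{l+1}^\top G_{l+1})\big].\end{aligned}\tag{A.1}$$

The first bracket vanishes by (4.1), applied to the batch. The second is at least $-q\|G_{l+1}\|_F^2$. ∎

We also need smoothness. By Lemma 2.1, $\phi_l$ and each of its derivatives have norm at most $C(1+\|z\|)^q$, with $C$ independent of the dimensions. The map $(W,h)\mapsto Wh$ is bilinear with norm one. By the chain rule, $f(x)$ and its first two derivatives in $\theta$ are bounded by $\operatorname{poly}(\rho)$ on the ball $\|\theta\|\le\rho$.

Hence there is $\beta=\operatorname{poly}(\rho,Y)\ge1$ such that, on this ball, every single-sample gradient is $\beta$-Lipschitz and has norm at most $\beta$.

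### A.3 Proof of Theorem 4.6

Take $\rho=1+3Y/\sqrt\lambda$ and $\eta\le\min\{1/\beta,\ 1/(2qN^2Y^2)\}$. We prove by induction that

$$\|G(t)\|^2\ge\lambda\mathcal R(t),\qquad\mathcal R(t+1)\le\mathcal R(t)-\frac\eta2\|G(t)\|^2.\tag{A.2}$$

Assume (A.2) at all times $j<t$. Then
$$\sqrt{\mathcal R(j)}-\sqrt{\mathcal R(j+1)}\ge\frac{\sqrt\lambda}4\,\eta\|G(j)\|.$$
Summing this and the second inequality of (A.2), and using $\mathcal R(0)\le Y^2/2$, we get
$$\sum_{j<t}\eta\|G(j)\|\le\rho-1,\qquad\sum_{j<t}\eta^2\|G(j)\|^2\le\eta Y^2.$$

By the second bound and Lemma 4.9, $D_l(A)\ge-q\eta Y^2$ at time $t$, which gives (4.5). Lemma 4.8 and (4.3) yield the first part of (A.2).

By the first bound and $\eta\beta\le1$, both $\theta(t)$ and $\theta(t+1)$ lie in the ball of radius $\rho$. Smoothness yields the second part of (A.2). The two parts together prove the theorem. ∎

### A.4 Proof of Theorem 4.7

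Put
$$\mathcal E_t=\mathcal R(t)-\inf_{\|g\|\le B}\mathcal R[g],\qquad s_t=2B+\sum_{j<t}\eta\|G(j)\|.$$
Choose
$$\rho=2B\Big(\frac{Y^2}\varepsilon\Big)^3,\quad\eta=\min\Big\{\frac1{3\beta},\frac1{2qN^2Y^2}\Big\},\quad T=\Big\lceil\frac{2Y^2\rho^2}{\eta\varepsilon^2}\Big\rceil,\quad b=\Big\lceil\frac{16\beta^2\rho^2T}{\varepsilon^2\delta}\Big\rceil.$$
By the conditional Chebyshev inequality and a union bound, with probability at least $1-\delta$ we have
$$\|G(t)-\nabla\mathcal R(t)\|\le\frac\varepsilon{4\rho}$$
at every $t<T$ with $\|\theta(t)\|\le\rho$.

Work on this event, and suppose that $\mathcal E_t>\varepsilon$ for all $t\le T$. We prove by induction that, for $t<T$,

$$s_t\le\rho,\qquad\|G(t)\|\ge\frac{3\mathcal E_t}{4s_t},\qquad\mathcal E_{t+1}\le\mathcal E_t-\frac\eta2\|G(t)\|^2.\tag{A.3}$$

Assume (A.3) at all times $j<t$. Then
$$\mathcal E_{j+1}\le\mathcal E_j\Big(1-\frac38\cdot\frac{s_{j+1}-s_j}{s_j}\Big)\le\mathcal E_j\Big(\frac{s_j}{s_{j+1}}\Big)^{3/8}.$$
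Multiplying these inequalities gives $s_t\le2B(\mathcal E_0/\varepsilon)^{8/3}\le\rho$. In particular, $\|\theta(t)\|\le\rho-2$.

As in A.3, condition (4.5) holds at time $t$. By Lemma 4.8 and (4.2),
$$\|\nabla\mathcal R(t)\|\ge\mathcal E_t/s_t\ge\varepsilon/\rho.$$
The gradient error is therefore at most $\|\nabla\mathcal R(t)\|/4$. This implies
$$\|G(t)\|\ge\tfrac34\|\nabla\mathcal R(t)\|,\qquad\langle\nabla\mathcal R(t),G(t)\rangle\ge\tfrac23\|G(t)\|^2.$$
Smoothness and $\eta\beta\le1/3$ complete the proof of (A.3).

Each step now lowers $\mathcal E$ by more than $\eta\varepsilon^2/(4\rho^2)$. After $T$ steps the total decrease exceeds $Y^2/2\ge\mathcal E_0$, a contradiction. ∎

## Appendix B. Proof of Theorem 5.2

Let $\tau=d^{-2}$ and $\mathcal R_0=\frac12\mathbb Ey^2$. In this appendix we center the first layer at zero, writing $\theta=(W_1,W_2-I,\dots,W_{L-1}-I,W_L)$. Constants depend only on $L,\psi,\varepsilon$. The inputs are unbounded, but the activations are polynomial and all moments are finite, so Lemmas 4.3–4.5 hold with the same proofs.

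### B.1 Expansion at the origin

The input enters the loss only through $W_1x$ and $\langle u,x\rangle$, and $\|Ax\|_{L^p}\le C_p\|A\|_F$ for every matrix $A$. Hence the derivatives of $\mathcal R$ up to order three are bounded on each ball, uniformly in $d$.

Let $a\in\mathbb R^d$ consist of the first $d$ entries of $W_L$. Up to terms of order at least three in $\theta$, we have $f(x)=\langle a,W_1x\rangle$. Thus, on each fixed ball,
$$\mathcal R=\mathcal R_0-\mu\langle a,W_1u\rangle+O(\|\theta\|^3),\qquad-\nabla\mathcal R=H\theta+Q(\theta).$$
Here $H$ maps $(W_1,a)$ to $\mu(au^\top,W_1u)$ and vanishes on the other coordinates, so $\|H\|_2=\mu$. The remainder satisfies $Q(0)=0$ and

$$\|Q(\theta)-Q(\theta')\|\le C(\|\theta\|+\|\theta'\|)\|\theta-\theta'\|.\tag{B.1}$$

### B.2 The reference flow

Let $\bar\theta(t)$ be the population gradient flow started at $(\tau uu^\top,0,\dots,0)$. Define $\mathcal G_1=\mathbb Ru$ and $\mathcal G_{l+1}=\mathcal G_l\oplus(\mathcal G_l\otimes\mathcal G_l)$.

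Suppose that each component of $\theta$ vanishes on $\mathcal G_l^\perp$ and, for $l<L$, has range in $\mathcal G_l$. Then for $l<L$ the vectors $z_l$ and $p_l$ lie in $\mathcal G_l$ and depend only on $\xi=\langle u,x\rangle$. Also $\mathbb E[p_1x^\top]=\mathbb E[p_1\xi]u^\top$. So the gradient has the same form as $\theta$. It follows that $\bar\theta$ is an isometric copy of the flow for $d=1$. Write $\bar W_1=w\,uu^\top$.

**Leaving the origin.** Let $\gamma(t)=\tau e^{\mu t}$. As long as $\|\bar\theta\|\le2\gamma\le1$, Duhamel's formula and (B.1) give
$$\|\bar\theta(t)-e^{tH}\bar\theta(0)\|\le C\gamma(t)^2.$$
For a small constant $c_0$, these bounds therefore hold up to the time $t_0$ at which $\gamma(t_0)=c_0$.

The linear solution has $w=\tau\cosh\mu t$ and $a=\tau\sinh(\mu t)\,u$. Hence, for small $c_0$ and large $d$,

$$\mathcal R(\bar\theta(t))\le\mathcal R_0-\mu c_0^2/8\qquad\text{for all }t\ge t_0.\tag{B.2}$$

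**Global convergence.** Apply Lemma 4.3 to the network with $d=1$. The layers $l\ge2$ start from ZAS, so $\Delta_l\succeq0$ for $l\ge2$. The proof of (5.1) gives
$$w^2-\tau^2\ge\operatorname{tr}\Delta_2\ge\dots\ge\operatorname{tr}\Delta_L.$$
If $|w|\le1$, then $\|W_l\|_2\le\sqrt2$ for $2\le l<L$ and $\|W_L\|_F\le|w|$. In that case $\|f\|_{L^2}\le Cw^2$. By (B.2), there is a constant $c_1>0$ with $|w(t)|\ge c_1$ for all $t\ge t_0$.

By the proof of Lemma 4.4, the last kernel then dominates $\kappa\circ\dots\circ\kappa(c_1^2\xi\xi')$, where $\kappa(s)=s+s^2$. This polynomial has positive coefficients in all degrees $1,\dots,2^{L-1}$. So at every $t\ge t_0$, the target is represented by an output layer of norm at most a constant $B$.

Now repeat the derivation of (4.4) from time $t_0$, with $\mathcal E=\mathcal R$ and $s(t)=1+B+\int_{t_0}^t\|\dot{\bar\theta}\|$. It shows that the first time $t_1\ge t_0$ with $\mathcal R\le\varepsilon/2$ satisfies $t_1\le t_0+C$ and $s(t_1)\le C$. In summary,

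$$t_1=O(\log d),\qquad\|\bar\theta(t)\|\le C\gamma(t)\le C'\quad\text{on }[0,t_1].\tag{B.3}$$

### B.3 Tracking by SGD

Let $\omega=(\tau(I-uu^\top),0,\dots,0)$. Then $H\omega=0$ and $\|\omega\|\le\tau\sqrt d$. Put
$$T=\lfloor t_1/\eta\rfloor,\qquad\gamma_j=\gamma(j\eta),\qquad e_j=\theta(j)-\omega-\bar\theta(j\eta),$$
so that $e_0=0$. Let $\zeta_j$ be the minibatch error at step $j$.

On a fixed ball, a single-sample gradient has $L^2$ norm at most $C\sqrt d\,\|W_L\|_F$ in the first layer. In the other layers its $L^2$ norm is at most $C\|W_1\|_F$, because $h_l$ vanishes when $W_1x=0$.

If $\|e_j\|\le\gamma_j$, the conditional variance of $\zeta_j$ is therefore at most $Cd\gamma_j^2/b$. Outside an event of probability $CTd/(b\eta^2)=O(1/\log d)$, we have $\|\zeta_j\|\le\eta\gamma_j$ at every such step $j<T$.

By (B.3), one Euler step of the reference flow has error $O(\eta^2\gamma_j)$. Together with (B.1), this gives
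$$\|e_{j+1}\|\le(1+\eta\mu)\|e_j\|+C\eta(\gamma_j+\|\omega\|)(\|e_j\|+\|\omega\|)+C\eta^2\gamma_j.$$

Let $r_j=\|e_j\|/\gamma_j$. We have $\gamma_{j+1}\ge(1+\eta\mu)\gamma_j$, $\|\omega\|\le1/d$ and $\|\omega\|^2/\gamma_j\le1/d$. As long as $r_j\le1$, it follows that
$$r_{j+1}\le(1+C\eta\gamma_j)r_j+C\eta(\eta+1/d).$$
Since $\sum_{j<T}\eta\gamma_j\le C$, we obtain $r_j\le Ct_1(\eta+1/d)=O(1/\log d)$. For large $d$, the condition $r_j\le1$ thus holds for all $j\le T$.

Hence $\|\theta(T)-\bar\theta(t_1)\|=o(1)$, and $\mathcal R(T)\le\varepsilon$ for large $d$. ∎

## Appendix C. Proof of Theorem 6.1

Let $\rho=1+4Y/\sqrt\lambda$. We work in the ball of radius $\rho$ around the initialization, in all the parameters $W_l,U_l,V_l$. A number $\alpha\in(0,1/(4\rho^2)]$ is chosen below. Here $q=2$.

### C.1 Each layer stays close to a dot-product activation

Write $m=m_{l+1}$ and $\tilde h_{l+1}=S_l(\tilde z_l\otimes\tilde z_l)$. The rows of $S_l$ are $m^{-1/2}u_k\otimes v_k$, where $u_k$ and $v_k$ are the rows of $U_l$ and $V_l$. At initialization,
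$$\mathbb E\,S_l^\top S_l=I,\qquad\mathbb E\|S_l^\top S_l-I\|_F^2\le9m_l^4/m,\qquad\mathbb E\|u_k\|^4\le3m_l^2.$$
Take $M\ge15L/\alpha^4$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have, for all $l$ and $k$,
$$\|S_l(0)^\top S_l(0)-I\|_2\le\alpha,\qquad\|u_k(0)\|,\|v_k(0)\|\le\alpha\sqrt m.$$

The polar decomposition of $S_l(0)$ gives a fixed isometry $J_l$ with $\|S_l(0)-J_l\|_2\le\alpha$. In the ball, $\|S_l-S_l(0)\|_F\le2\rho\alpha+\rho^2/\sqrt m$. Therefore

$$\|S_l-J_l\|_2\le4\rho^2\alpha\le1.\tag{C.1}$$

The same row bounds show that the first two derivatives of $(U_l,V_l)\mapsto S_l$ are bounded by an absolute constant. As in A.2, the full gradient $G$ is $\beta$-Lipschitz and bounded by $\beta=\operatorname{poly}(\rho,Y)$, independently of $\alpha$ and of the widths.

### C.2 Comparison with an exact network

Consider the network (2.1) with the same $W_l$ and with $\phi_l(z)=J_l(z\otimes z)$. Let $h_l$, $K_l$, $\Lambda_l$ and $D_l$ refer to this network.

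For the gradient $G$ of (6.1), the first bracket in (A.1) equals
$$\mathbb E\Big\langle W_{l+1}^\top\tilde p_{l+1},\ (S_l-J_l)(A\tilde z_l\otimes\tilde z_l+\tilde z_l\otimes A\tilde z_l)-\Lambda_l(A)(S_l-J_l)(\tilde z_l\otimes\tilde z_l)\Big\rangle,$$
where $\tilde p_{l+1}$ is the backpropagated vector of (6.1). The terms containing only $J_l$ cancel by (2.4).

Now $\|\tilde p_{l+1}\|\le\operatorname{poly}(\rho)\|f(x)-y\|$. By (C.1), there is $P=\operatorname{poly}(\rho)$ such that the following hold throughout the ball:

- the bracket is at most $P\alpha\sqrt{\mathcal R}$ in absolute value, for all $0\preceq A\preceq I$;
- $\|\tilde h_L(x_i)-h_L(x_i)\|\le P\alpha$ for all $i$.

### C.3 The induction

We prove that

$$\|G(t)\|^2\ge\frac\lambda2\mathcal R(t),\qquad\mathcal R(t+1)\le\mathcal R(t)-\frac\eta2\|G(t)\|^2.\tag{C.2}$$

Assume (C.2) at all times $j<t$. Summing as in A.3 gives
$$\sum_{j<t}\eta\|G(j)\|\le\rho-1,\qquad\sum_{j<t}\eta\sqrt{\mathcal R(j)}\le\frac{6Y}\lambda,\qquad\sum_{j<t}\eta^2\|G(j)\|^2\le\eta Y^2.$$
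By (A.1), at time $t$,
$$D_l(A)\ge-2\eta Y^2-\frac{12P\alpha Y}\lambda.$$

Choose $\alpha=1/\operatorname{poly}(Y,1/\lambda)$ so small that $12P\alpha Y/\lambda\le1/(4N^2)$ and $P\alpha\le\sqrt\lambda/5$. Take
$$M=\max\{15L/\alpha^4,\ \beta,\ 8N^2Y^2\}.$$
Then (4.5) holds, and Lemma 4.8 gives $K_L\succeq\frac12K_L^0$.

The matrix with columns $\tilde h_L(x_i)/\sqrt n$ therefore has smallest singular value at least $\sqrt{\lambda/2}-P\alpha\ge\sqrt\lambda/2$. As in (4.3), this gives the first part of (C.2). The next iterate stays in the ball because $\eta\beta\le1$, and smoothness gives the second part. The two parts together prove the theorem. ∎
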